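# The Uplink Cost of Lipschitz Convex Federated Learning in High Dimension, and When a Shared Sparse Mask Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) saves uplink communication through local training, sparsification, quantization and moment estimates. Deng et al. proposed sending model and moment updates through one shared sparse mask (SSM), and asked how that mask should be designed. We ask whether such a scheme can be optimal among *all* protocols. Let $N\ge2$ devices hold convex $G$-Lipschitz losses, whose average is to be minimized to error $\varepsilon$ over a Euclidean ball of radius $D$ in $\mathbb R^d$, and put $R=GD/\varepsilon$. When $R$ exceeds a constant and $d$ exceeds a fixed power of $R$, we prove that the optimal total number of uplink bits is $\Theta(d\min\{\sqrt N R,\,R^2\})$, with no logarithmic gap. The lower bound allows arbitrary randomized encoders, any number of rounds, unlimited local computation and a free downlink. For $N\le R^2$, it is attained by a method with exact local proximal steps and an SSM of ratio about $1/N$. For smooth strongly convex local losses with a large condition number $\kappa$, we also prove that $\Omega(d(N+\sqrt{N\kappa}))$ bits are necessary when $d$ exceeds a fixed power of $\kappa$.

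## I. Introduction

In FL, devices train a common model by exchanging messages with a server. Models are large and uplinks are slow, so many algorithms aim to reduce the number of uploaded bits. Their savings are hard to compare, for two reasons. 1) *Shorter messages can require more rounds.* The relevant cost is the total needed to reach a target accuracy. 2) *The design space is unrestricted.* A device may train for many epochs, keep error residuals and moment estimates, or send something that does not resemble a gradient.

Deng et al. [1] introduced FedAdam-SSM, in which the model update and both moment updates share one mask. They chose the mask by minimizing an upper bound on the deviation from centralized Adam. This lowers the cost of a round. It leaves open how small the total cost can be, which sparsification ratio achieves it, and whether a different kind of message would do better.

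We settle these questions, in the minimax sense, for Lipschitz convex losses in high dimension. Our contributions are as follows.

1. **Prox-SSM.** We give a method in which the model update and the moment update are proportional, so they share both a mask and the transmitted values. With exact local proximal steps, its error after $T$ rounds is at most $7GD\sqrt N/T$. A round costs $4d+\mathcal O(N\log(2T))$ uplink bits in total.
2. **A multiparty lower bound.** We study a direction planted near two random high-dimensional subspaces, one of which is split among $M$ devices. Any protocol that recovers the direction must make many small steps, and each step costs, on average, a dense vector from every one of the $M$ devices.
3. **Optimal uplink cost.** For Lipschitz convex losses, $R$ above a constant and $d\ge\mathrm{poly}(R)$, the optimal cost is $\Theta(d\min\{\sqrt NR,R^2\})$ for every $N\ge2$. In this regime, Prox-SSM is optimal up to an absolute constant whenever $N\le R^2$.
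4. **Smooth losses.** For smooth strongly convex local losses, $\kappa$ above a constant and $d\ge\mathrm{poly}(\kappa)$, every protocol needs $\Omega(d(N+\sqrt{N\kappa}))$ bits.

Section II discusses earlier work and Section III fixes the model. Section IV presents the algorithm, Section V the planted problem, and Section VI the complexity bounds. Section VII concludes. All proofs are in the supplementary material.

## II. Significance and Related Work

### A. Sparse and Quantized Federated Learning

Unbiased quantization [14] and compression of differences from a running gradient estimate [13] are standard tools. They have been combined with acceleration in ADIANA [12], with proximal updates in RandProx [16], and with local training in BiCoLoR [17]. Prox-SSM assembles known ideas: the shared mask of [1], the tools of [13], [14], stochastic primal-dual updates [15], [16], and an optimistic server step [18]. Its role here is to match the lower bound without losing a logarithm.

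### B. Lower Bounds for Restricted Algorithms

Arjevani and Shamir [9] bound the number of rounds under structural assumptions on local computation. Woodworth and Srebro [10] obtain the orders $\sqrt NR$ and $\sqrt{N\kappa}$ for gradient and proximal *queries*. He, Huang and Yuan [11] show that ADIANA is nearly optimal among linear-spanning algorithms that use worst-case independent unbiased compressors. Acharya et al. [7] allow general encoders, but each message encodes one stochastic gradient. These results do not constrain a device that encodes its entire loss as it wishes.

### C. Lower Bounds for Arbitrary Protocols

This line of work began with Tsitsiklis and Luo [2]. Alistarh and Korhonen [3] prove bounds of order $Nd$ times a logarithm for point-to-point communication, and leave the dependence on $\kappa$ open. Linear systems and regression with bounded bit length are treated in [4], [5]. Distributed mean estimation costs $\Omega(Nd)$ bits [6], which explains our terms $dR^2$ and $dN$. Dagan, Kur and Shamir [8] prove a quadratic one-way bound for finding a vector nearly orthogonal to two random subspaces. Their problem is the closest relative of our hard instance.

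To our knowledge, the bounds $d\sqrt NR$ and $d\sqrt{N\kappa}$ were not known for arbitrary protocols. Our proof borrows three ideas. Planted directions were used for query lower bounds in [19]. A weak Gaussian observation controls posterior covariances, as in [20]. Sums of random vectors are compared through estimation errors, as in [21].

## III. Preliminaries and Background

### A. Federated Optimization

Device $n\in\{1,\dots,N\}$ holds $f_n:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1N\sum_nf_n$ over a domain $\mathcal W$. We write $w^*$ for a minimizer, $\|\cdot\|$ for the Euclidean or operator norm, and $P_E$ for projection onto $E$. Information is measured in nats.

**Assumption 1** (Lipschitz losses). Each $f_n$ is convex and $G$-Lipschitz, and $\mathcal W=\{w:\|w\|\le D\}$.

**Assumption 2** (Smooth losses). Each $f_n$ is $\rho$-smooth and $\mu$-strongly convex, $\mathcal W=\mathbb R^d$, and $\|w^*\|\le D$. We put $\kappa=\rho/\mu$.

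### B. Communication Model

**Definition 1** (Protocol). All parties share a random string and see all transmitted bits. At each step, the string and the earlier bits determine which device speaks, or that the protocol ends. The speaker sends one bit, which is any measurable function of its input, the string and the earlier bits. The server outputs $\hat w\in\mathcal W$ from the string and the transcript $\Pi$. The *cost* is the maximum number of transmitted bits. The protocol has *error* $\varepsilon$ if $F(\hat w)-F(w^*)\le\varepsilon$ with probability at least $2/3$ on every admissible input.

This model includes FedAdam-SSM with any mask and any finite word length, as well as error feedback, sketching and partial participation. Under Assumption 1, rescaling shows that the least cost depends on $G,D,\varepsilon$ only through $R=GD/\varepsilon$. We denote it by $\mathsf B(N,d,R)$.

## IV. Prox-SSM

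Let $k=\lceil d/N\rceil$ and $\alpha=k/d$. Given a horizon $T$, a vector $\Delta$ is compressed as follows.

1. Use the shared string to draw a uniformly random mask of $k$ coordinates. Let $v\in\mathbb R^k$ hold the selected entries of $\Delta$.
2. Let $\nu$ be the least number $2^jG/\sqrt T$, with $j\ge0$ an integer, such that $\nu\ge\|v\|$.
3. Round each entry of $v$, randomly and without bias, to an adjacent multiple of $\nu/\sqrt k$. Transmit $j$ and the resulting integers.

The decoded vector $\mathcal C(\Delta)$ is the rounded vector divided by $\alpha$, with zeros outside the mask. Different calls use independent randomness.

**Algorithm 1: Prox-SSM.** Set $\gamma=D/(G\sqrt N)$, $\eta=\gamma/6$, $\tilde W^0=0$ and $m_n^0=0$. A bar denotes an average over devices. For $t=1,\dots,T$:

1. The server broadcasts $W^t=P_{\mathcal W}(\tilde W^{t-1}-\eta\bar m^{t-1})$.
2. Each device computes
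$$w_n^t=\arg\min_{w\in\mathbb R^d}\Big\{f_n(w)-\langle m_n^{t-1},w\rangle+\frac{\|w-W^t\|^2}{2\gamma}\Big\},\qquad \Delta_n^t=\frac{W^t-w_n^t}{\gamma}.$$
3. Each device uploads $c_n^t=\mathcal C(\Delta_n^t)$ and sets $m_n^t=m_n^{t-1}+c_n^t/(2N)$.
4. The server sets $\tilde W^t=P_{\mathcal W}(\tilde W^{t-1}-\eta(\bar m^{t-1}+\bar c^t))$ and $\bar m^t=\bar m^{t-1}+\bar c^t/(2N)$.

The output is $\hat w=\frac1T\sum_tW^t$. One message updates both the model and the first moment estimate. Unlike Adam, the method keeps no second moment.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$\mathbb EF(\hat w)-F(w^*)\le 7GD\sqrt N/T.$$
Each round costs at most $4d+\mathcal O(N\log(2T))$ uplink bits.

## V. A Lower Bound for Arbitrary Messages

**Definition 2** (Planted subspace problem). Let $M\ge1$ divide $p$, and let $\delta\in(0,1)$. Consider two experiments in $\mathbb R^{4p}$.

- Draw a standard Gaussian matrix $A\in\mathbb R^{4p\times2p}$, and then a uniform unit vector $\theta$ in $K=\ker A^\top$.
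- Draw a uniform $2p$-dimensional subspace $V$, and then a uniform unit vector $\theta_0\in V$.

We couple them as follows. The pair $(\theta,\theta_0)$ is uniform among pairs of unit vectors with $\|\theta-\theta_0\|\le\delta^2$. Given this pair, $A$ and $V$ are drawn independently from their conditional laws in the two experiments.

The rows of $A$ form $M$ equal blocks $A_1,\dots,A_M$. Player $n\ge1$ holds $A_n$, and player $0$ holds $V$. Everyone sees the hint $h=\sqrt{\delta p}\,\theta+g$, where $g$ is an independent standard Gaussian vector. The players communicate as in Definition 1.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose that $\delta\le c$ and $p\ge(M/\delta)^{1/c}$. For every deterministic protocol of cost at most $cMp/\delta$, and every estimator $a=a(A,h,\Pi)$ with $\|a\|\le1$,
$$\mathbb E\langle\theta,a\rangle^2<10^{-4}.$$

**Remark 1.** The proof follows an observer who sees the transcript and half of the columns of $A$. Its posterior mean of $\theta$ stays within $\mathcal O(\sqrt\delta)$ of $K$ and moves by $\mathcal O(\sqrt\delta)$ between checkpoints. The moves are nearly orthogonal, so a successful protocol reveals $\Omega(1/\delta)$ nearly orthogonal vectors $s$ with $\sum_nA_n^\top s^{(n)}\approx0$. Here and below, $s^{(n)}$ is the $n$-th block of $s$. The blocks $A_n$ remain nearly independent given the transcript, and this forces each cancellation to cost $\Omega(Mp)$ bits.

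## VI. Communication Complexity Analysis

**Theorem 3** (Lipschitz losses). There is an absolute constant $c_0$ such that, under Assumption 1, for all $N\ge2$, $R\ge c_0$ and $d\ge R^{c_0}$,
$$\mathsf B(N,d,R)=\Theta\big(d\min\{\sqrt N R,\;R^2\}\big).$$
The implied constants are absolute. For $N\le R^2$, Algorithm 1 attains the upper bound.

**Remark 2.** In this regime, with $N\le R^2$, the optimal cost per device is $\Theta(dR/\sqrt N)$. A random SSM of ratio about $1/N$ attains it. Data-dependent masks, second moments, error feedback and curvature information can improve the worst-case cost by at most a constant factor. Some condition on $d$ is necessary, since cutting-plane protocols need only polylogarithmically many bits in $R$ when $N$ and $d$ are fixed (see [2]).

**Theorem 4** (Smooth losses). There is an absolute constant $c_0$ such that, under Assumption 2, for all $N\ge2$, $\kappa\ge c_0$ and $d\ge\kappa^{c_0}$, every protocol with error $\mu D^2/20$ has cost
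$$\Omega\big(d(N+\sqrt{N\kappa})\big).$$

**Remark 3.** For $N\le d$, ADIANA with independent random masks of size $\lceil d/N\rceil$ uses $\widetilde{\mathcal O}(N+\sqrt{N\kappa})$ rounds [11], each carrying $\mathcal O(d)$ real numbers. Theorem 4 matches this count for arbitrary protocols, up to logarithms and word length.

## VII. Conclusion

We have determined, up to absolute constants, the uplink cost of Lipschitz convex FL in polynomially large dimension. We have also shown that a shared sparse mask attains it when $N\le R^2$. The results are worst-case statements in Euclidean geometry, so they leave room for adaptive masks to help on structured data. It remains open to find the smallest dimension in which these bounds hold, and to obtain the factor $\log(1/\varepsilon)$ in Theorem 4.

---

# Supplementary Material

## VIII. Proof of Theorem 1

*Compression error.* The compressor is unbiased. Its rounding variance is at most $\nu^2/4\le\|v\|^2+G^2/(4T)$. Since $\mathbb E\|v\|^2=\alpha\|\Delta\|^2$ and $\alpha\ge1/N$,
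$$\mathbb E\|\mathcal C(\Delta)\|^2\le2N(\|\Delta\|^2+\omega),\qquad \omega=\frac{NG^2}{8T}.\tag{1}$$
Define
$$\mathcal V=\frac1N\sum_{t,n}\mathbb E(\|\Delta_n^t\|^2+\omega),\qquad \mathcal M^2=\frac1N\sum_n\mathbb E\|m_n^T\|^2.$$
Independence across devices and (1) give $\sum_t\mathbb E\|\bar c^t\|^2\le3\mathcal V$.

*Server steps.* Adding the optimality conditions of the two projections and applying Young's inequality gives
$$\langle\bar m^{t-1}+\bar c^t,W^t-w^*\rangle\le\frac{\|\tilde W^{t-1}-w^*\|^2-\|\tilde W^t-w^*\|^2}{2\eta}+\frac\eta2\|\bar c^t\|^2.$$
Let $g_n^t=m_n^{t-1}+\Delta_n^t$, which belongs to $\partial f_n(w_n^t)$. Summing and using unbiasedness,
$$\sum_t\mathbb E\langle\bar g^t,W^t-w^*\rangle\le3D^2/\gamma+\gamma\mathcal V/4.\tag{2}$$

*Device steps.* Convexity gives
$$f_n(w_n^t)-f_n(w^*)\le\langle g_n^t,W^t-w^*\rangle-\gamma\langle g_n^t,\Delta_n^t\rangle.$$
Expanding $\|m_n^t\|^2$ and using (1),
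$$\mathbb E\langle g_n^t,\Delta_n^t\rangle\ge N\,\mathbb E(\|m_n^t\|^2-\|m_n^{t-1}\|^2)+\tfrac12\mathbb E(\|\Delta_n^t\|^2+\omega)-\omega.$$
Together with (2), this yields
$$\frac1N\sum_{t,n}\mathbb E[f_n(w_n^t)-f_n(w^*)]\le\frac{3D^2}{\gamma}-\frac{\gamma\mathcal V}{4}-\gamma N\mathcal M^2+\gamma T\omega.\tag{3}$$

*Consensus.* Let $\hat w_n=\frac1T\sum_tw_n^t$. Then
$$T(\hat w-\hat w_n)=\gamma\Big(2Nm_n^T-\sum_t(c_n^t-\Delta_n^t)\Big).$$
The last sum is a martingale, so $\frac TN\sum_n\mathbb E\|\hat w-\hat w_n\|\le\gamma(2N\mathcal M+\sqrt{2N\mathcal V})$. By (3), Jensen's inequality and the Lipschitz property,
$$\begin{aligned}T\,\mathbb E[F(\hat w)-F(w^*)]&\le\frac{3D^2}\gamma+\gamma N(2G\mathcal M-\mathcal M^2)+\gamma\Big(G\sqrt{2N\mathcal V}-\frac{\mathcal V}4\Big)+\gamma T\omega\\&\le\frac{3D^2}{\gamma}+\frac{25}{8}\gamma NG^2\le7GD\sqrt N.\end{aligned}$$

*Bits.* The transmitted integer vector has norm at most $2\sqrt k$, hence $\ell_1$ norm at most $2k$. A unary code with signs uses at most $4k$ bits. Moreover, $\nu\le2(G+\|m_n^{t-1}\|)$ and $\|m_n^t\|\le\|m_n^{t-1}\|+\nu$. Thus $G+\|m_n^t\|\le3^tG$, and the index $j$ needs $\mathcal O(\log(2T))$ bits. Since $Nk\le d+N$, the cost bound follows. ∎

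## IX. Proof of Theorem 2

We use four standard facts.

- **(F1)** [22] For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** [23] The Gram matrix $\mathsf G$ of $m\le r$ independent uniform unit vectors in $\mathbb R^r$ has density proportional to $(\det\mathsf G)^{(r-m-1)/2}$ on correlation matrices.
- **(F3)** [24], [25] Let $Y_t=\sqrt tX+\xi$, where $\xi$ is standard Gaussian and independent of $(X,U)$. If $X$ is square integrable, then $\frac d{dt}I(X;Y_t|U)=\frac12\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y_t,U)$. If $X$ is bounded, then $\frac d{dt}\mathbb E\operatorname{tr}\operatorname{Cov}(X|Y_t,U)=-\mathbb E\|\operatorname{Cov}(X|Y_t,U)\|_F^2$.
- **(F4)** A uniform unit vector in $\mathbb R^{2p}$ has squared distance at most $s$ from a fixed subspace of dimension at most $p$ with probability at most $(4s)^{p/2}$. This is the Chernoff bound for a $\mathrm{Beta}(p/2,p/2)$ variable.

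Put $\beta=10^{-4}$. Fix a protocol of cost $B\le Mp/\delta$ and an estimator with $\mathbb E\langle\theta,a\rangle^2\ge\beta$. It suffices to prove $B=\Omega(Mp/\delta)$.

We first choose a large absolute constant $\Gamma$. We then require $\delta$ to be small enough, and finally require $p$ to exceed a large enough power of $M/\delta$. A quantity is *negligible* if this last choice makes it smaller than any prescribed fixed power of $\delta/M$. Only finitely many such requirements occur.

### A. Checkpoints and Posterior Means

Write $A=[A',A'']$, with $p$ columns in each part. Pad the transcript with zeros and divide it into $L=\lceil M/\delta^2\rceil$ segments of $\lceil\delta p\rceil$ bits. Let $\Pi_l$ consist of the first $l$ segments.

For the analysis only, introduce $h'=\sqrt\zeta\,(\theta,\theta_0)+g'$, with fresh standard Gaussian noise $g'$, and put $O=(h,h')$. Integrating the second identity in (F3) shows that some $\zeta\in[0,\delta p]$ satisfies
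$$\sum_{X\in\{A',A,V\}}\ \sum_{l=0}^L\mathbb E\|\operatorname{Cov}((\theta,\theta_0)|X,O,\Pi_l)\|_F^2\le\frac{6(L+1)}{\delta p}.\tag{4}$$
Fix this $\zeta$. The right side is negligible. The signal in $O$ has squared norm at most $3\delta p$. Hence $O$ carries at most $3\delta p/2$ nats about $(\theta,\theta_0,A,V)$, even conditionally on any of these variables.

Define
$$x_l=\mathbb E[\theta|A',O,\Pi_l],\qquad y_l=\mathbb E[\theta|A,O,\Pi_l]\in K,\qquad\Delta_l=x_l-x_{l-1}.$$
If $\mathcal G\subseteq\mathcal G'$ are $\sigma$-fields and $z$ is $\mathcal G$-measurable with $\|z\|\le2$, then
$$\mathbb E\langle z,\mathbb E[\theta|\mathcal G']-\mathbb E[\theta|\mathcal G]\rangle^2\le4\,\mathbb E\|\operatorname{Cov}(\theta|\mathcal G)\|_F.$$
By (4), the following inner products therefore have negligible second moments:
$$\langle x_{l-1},y_l-x_{l-1}\rangle,\qquad\langle\Delta_l,y_l-x_l\rangle,\qquad\langle\Delta_l^{(n)},\Delta_{l'}^{(n)}\rangle\quad(l<l').\tag{5}$$

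Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law under which the two experiments of Definition 2 are independent and $O$ is independent standard Gaussian noise. A spherical cap of radius $\delta^2$ has measure at least $(\delta^2/3)^{4p}$, by the usual covering bound. Thus
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{3\delta p}(3/\delta^2)^{4p}\le\delta^{-9p}.$$
By the Cauchy–Schwarz and Jensen inequalities, for every event $\mathcal H$,
$$\mathbb P(\mathcal H)\le\big(\delta^{-9p}\mathbb Q(\mathcal H)\big)^{1/2},\qquad \mathrm{KL}(\mathbb P\|\mathbb Q)\le9p\log(1/\delta).\tag{6}$$

### B. Two Information Inequalities

For $\|x\|\le1$, let $\lambda(x)=-\log(1-\|x\|^2+\delta^{21})$.

**Lemma 1.** For every random variable $Z$,
$$I(\theta;Z|A)\ge p\,\mathbb E\lambda(\mathbb E[\theta|A,Z]).$$
The same holds with $(\theta_0,V)$ in place of $(\theta,A)$.

*Proof.* Consider a law with mean $x$ on the unit sphere of $\mathbb R^r$, where $r=2p$. Multiply a sample by an independent $\chi_r$ variable. The divergence of the product from the standard Gaussian equals the divergence of the original law from the uniform law.

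The product has second moment $r$. Since $(\mathbb E\chi_r)^2\ge r-1$, its covariance has trace at most $r(1-\|x\|^2+1/r)$. By the Gaussian maximum entropy bound, the divergence is at least $-\frac r2\log(1-\|x\|^2+1/r)\ge p\lambda(x)$. Apply this to the posterior and average. ∎

The next lemma is where a short transcript is used to limit progress.

**Lemma 2.** Let $X_1$ be a function of $X$. Suppose that $X_1$ determines a subspace $E_1$ of dimension $r_1$, and $X$ determines $E_2\subseteq E_1$ of dimension $r_2$. Suppose that $E_2$ is uniform in $E_1$ given $X_1$, and that $\phi$ is a uniform unit vector of $E_2$ given $X$.

Let $Z$ be any random variable. Given $(X,Z)$, draw $m\le r_2$ independent samples $\phi^1,\dots,\phi^m$ from the posterior of $\phi$, and let $\mathsf G$ be their Gram matrix. Then
$$I(\phi;Z|X_1)\le I(\phi;Z|X)+\frac{I(X;Z)}m+\frac{r_1-r_2}{2m}\,\mathbb E[-\log\det\mathsf G].$$

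*Proof.* Condition on $X_1$. Let $\mathsf U_1$ be the law of $m$ independent uniform unit vectors in $E_1$. Let $\mathsf U_2$ be the corresponding law in $E_2$, averaged over $E_2$. Both are invariant under the orthogonal group of $E_1$, so they agree conditionally on the Gram matrix. By (F2),
$$d\mathsf U_2/d\mathsf U_1=C(\det\mathsf G)^{-(r_1-r_2)/2}.$$
This density integrates to one and $\det\mathsf G\le1$, so $C\le1$.

Let $\mathsf P$ be the law of $(\phi^1,\dots,\phi^m)$ given $(X_1,Z)$. Divergence from a product measure is superadditive. Hence
$$mI(\phi;Z|X_1)\le\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf U_1)\le\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf U_2)+\frac{r_1-r_2}2\,\mathbb E[-\log\det\mathsf G].$$
Adjoin $X$ to both $\mathsf P$ and $\mathsf U_2$. Data processing and the chain rule give
$$\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf U_2)\le I(X;Z|X_1)+mI(\phi;Z|X).$$
Finally, $I(X;Z|X_1)\le I(X;Z)$. ∎

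### C. Progress Comes in Small Steps

**Lemma 3.** $\displaystyle\mathbb P\Big(\max_{1\le l\le L}\|y_l-x_{l-1}\|^2>\Gamma\delta\Big)\le50/\Gamma.$

*Proof.* Let $\tau$ be the first $l$ with $\|y_l-x_{l-1}\|^2>\Gamma\delta$, or $L$ if there is none. By Markov's inequality, it suffices to show $\mathbb E\|y_\tau-x_{\tau-1}\|^2\le50\delta$. Put
$$Z=(O,\Pi_\tau,\tau),\qquad Z^-=(O,\Pi_{\tau-1},\tau),\qquad J=I(\theta;Z|A).$$

*Step 1: an information balance.* Merge players $1,\dots,M$ into one party who knows $A$ and $O$. After segment $l$, let this party announce whether $\tau=l$, and stop if so. This is a two-party protocol whose transcript, together with $O$, is equivalent to $Z$.

Fix a history $H$, including $O$, and let $\pi$ be the next bit. The history restricts $(A,V)$ to a product set. Therefore $A-\theta-\theta_0-V$ is a Markov chain given $H$. If the holder of $A$ speaks, then
$$I(\theta;\pi|A,H)=0,\qquad I(\theta_0;\pi|V,H)\le I(\theta_0;\pi|H)\le I(\theta;\pi|H).$$
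The other case is symmetric. In both cases,
$$2I(\theta;\pi|A,H)+2I(\theta_0;\pi|V,H)\le I(\theta;\pi|H)+I(\theta_0;\pi|H).$$
Sum over the bits. The observation $O$ adds at most $6\delta p$ to the left side. Removing the last segment lowers each term on the right by at most $\delta p$. Thus
$$2J+2I(\theta_0;Z^-|V)\le I(\theta;Z^-)+I(\theta_0;Z^-)+8\delta p.\tag{7}$$

*Step 2: conditioning on $\tau$.* Let $(X,\phi)$ be one of $(A',\theta)$, $(A,\theta)$ and $(V,\theta_0)$. Put $\mathcal G_l=\sigma(X,O,\Pi_{l-1})$. On $\{\tau=l\}$, the second moment matrix of $\phi-\mathbb E[\phi|\mathcal G_l]$ given $(X,Z^-)$ is at most
$$\operatorname{Cov}(\phi|\mathcal G_l)/\mathbb P(\tau=l|\mathcal G_l)$$
in the positive semidefinite order. Its expected Frobenius norm is therefore at most $\sum_l\mathbb E\|\operatorname{Cov}(\phi|\mathcal G_l)\|_F$, which is negligible by (4).

It follows that $\mathbb E\|\operatorname{Cov}(\phi|X,Z^-)\|_F$ and $\mathbb E\|\mathbb E[\theta|A',Z^-]-x_{\tau-1}\|^2$ are negligible. Define
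$$\ell_X=\mathbb E\lambda(\mathbb E[\phi|X,Z^-]).$$
Since $\lambda$ is $2\delta^{-21}$-Lipschitz,
$$\ell_{A'}\le\mathbb E\lambda(x_{\tau-1})+\delta.\tag{8}$$

*Step 3: the Gram determinant.* Take $m=\lceil4M/\delta^2\rceil\le p$ posterior samples given $(X,Z^-)$. Then $\det\mathsf G=\prod_iD_i$, where $D_i$ is the squared distance of $\phi^i$ from the span of its predecessors.

The law of $D_i$ is unchanged if $\phi^i$ is replaced by $\phi$. The predecessors are functions of $(A,V,O)$ and fresh randomness. Under $\mathbb Q$, given these variables, $\phi$ is uniform on the unit sphere of $K$ or of $V$. Project the span onto that subspace, which cannot increase its distance from $\phi$, and apply (F4) and (6):
$$\mathbb P(D_i\le s)\le(4s/\delta^{18})^{p/4}.$$
In particular, $\mathbb P(D_2\le\delta^{19})$ is negligible, and $\|\log D_i\|_{L^2}\le20\log(1/\delta)$.

Let $x=\mathbb E[\phi|X,Z^-]$. Conditionally, each off-diagonal entry of $\mathsf G$ has mean $\|x\|^2$ and variance at most $3\|\operatorname{Cov}(\phi|X,Z^-)\|_F$. Outside an event of negligible probability, all these entries are within $\delta^{21}/m$ of $\|x\|^2$, and $D_2>\delta^{19}$. Since $D_2\le\|\phi^1-\phi^2\|^2$, we then have
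$$1-\|x\|^2\ge\delta^{19}/3,\qquad\mathsf G\succeq(1-\|x\|^2-\delta^{21})I.$$
Hence $-\frac1m\log\det\mathsf G\le\lambda(x)+7\delta^2$. On the exceptional event, use the $L^2$ bound and $\lambda\ge-\delta^{21}$. Altogether,
$$\tfrac1m\mathbb E[-\log\det\mathsf G]\le\ell_X+8\delta^2.$$

*Step 4: combining the bounds.* We have $I(X;Z^-)\le3\delta p/2+B+\log L\le m\delta p/2$. Apply Lemma 2 to $\mathbb R^{4p}\supset V$, and then Lemma 1:
$$I(\theta_0;Z^-)\le I(\theta_0;Z^-|V)+p\ell_V+\delta p\le2I(\theta_0;Z^-|V)+\delta p.$$
Next apply Lemma 2 twice along $\mathbb R^{4p}\supset\ker A'^\top\supset K$, whose dimensions are $4p$, $3p$ and $2p$. With Lemma 1, this gives
$$I(\theta;Z^-)\le I(\theta;Z^-|A)+\frac p2(\ell_A+\ell_{A'})+2\delta p\le\frac32J+\frac p2\ell_{A'}+2\delta p.$$
All these informations are finite. Substituting into (7) gives $J\le p\ell_{A'}+22\delta p$.

The event $\{\tau=l\}$ is determined by $(A,O,\Pi_l)$, so $\mathbb E[\theta|A,Z]=y_\tau$. Lemma 1 and (8) now give
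$$\mathbb E[\lambda(y_\tau)-\lambda(x_{\tau-1})]\le23\delta.$$
Convexity of $\lambda$ as a function of the squared norm implies
$$\lambda(y)-\lambda(x)\ge\tfrac12\|y-x\|^2-2\delta^{-21}|\langle x,y-x\rangle|.$$
At $(x_{\tau-1},y_\tau)$, the last term has negligible expectation, by summing (5) over $l$. This proves the lemma. ∎

### D. Success Reveals Many Approximate Null Vectors

Let $U=(A',O,\Pi)$, where $\Pi$ is the original transcript without stopping announcements. For a unit vector $s$, its *light part* $s'$ is obtained by zeroing every block with $\|s^{(n)}\|^2>16/M$. For a matrix $S$ with $4p$ rows, $S_n$ denotes its $n$-th block of rows.

**Lemma 4.** Let $q=\lfloor\beta/(8\Gamma^2\delta)\rfloor$. There are $U$-measurable matrices $S,S'\in\mathbb R^{4p\times q}$ such that
$$\|S\|^2\le2,\qquad\|S'\|_F^2\le q,\qquad\sum_n\|S_nS_n'^\top\|_F^2\le17q/M,\tag{9}$$
$$\mathbb E\langle S,S'\rangle\ge\beta q/400,\qquad\mathbb E\|A^\top S\|_F^2\le1000pq/\Gamma.\tag{10}$$

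*Proof.* Divide $\Delta_1,\dots,\Delta_{L-1}$ into consecutive groups. Close a group as soon as the sum of its squared norms reaches $\Gamma^2\delta$. Let $z_i$ be the sum of the vectors in group $i$, and let $s_i=z_i/\|z_i\|$.

Let $\mathcal F$ be the event that at least $q$ groups close and that, for all distinct $i,j\le q$ and all $n$,
$$\|z_i\|^2\ge\Gamma^2\delta/2,\qquad|\langle s_i^{(n)},s_j^{(n)}\rangle|\le\frac1{Mq},\qquad\|s_i'\|\ge\frac1{10}.\tag{11}$$
This event is determined by $U$. On $\mathcal F$, put $S=[s_1,\dots,s_q]$ and $S'=[s_1',\dots,s_q']$. Otherwise put $S=S'=0$.

The first two bounds in (9) follow from Gershgorin's theorem and the definition. For the third, expand
$$\sum_n\|S_nS_n'^\top\|_F^2=\sum_{n,i,j}\langle s_i^{(n)},s_j^{(n)}\rangle\langle s_i'^{(n)},s_j'^{(n)}\rangle.$$
The terms with $i=j$ sum to at most $16q/M$, and the others to at most $1/M$.

To prove (10), let $\mathcal E$ be the event on which all of the following hold:

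- $\|x_0\|^2\le\Gamma\delta$, and $\|y_l-x_{l-1}\|^2\le\Gamma\delta$ for all $l$;
- all inner products in (5) are below a negligible threshold in absolute value;
- $\|A\|\le4\sqrt p$, and $\|A^\top z\|\ge0.8\sqrt p\|z\|$ whenever $z$ is supported on at most $M/16$ blocks.

Lemma 1 and $\lambda(x)\ge\|x\|^2-\delta^{21}$ give $\mathbb E\|x_0\|^2\le\mathbb E\|y_0\|^2\le2\delta$. The second item fails with negligible probability for a suitable threshold, by Markov's inequality. So does the third, by (F1) and a union bound over $2^M$ sets of blocks. With Lemma 3, we obtain $\mathbb P(\mathcal E^c)\le53/\Gamma$.

On $\mathcal E$, every closed group satisfies the first two conditions in (11), by (5). Each $x_l$ with $l<L$ is within $\sqrt{\Gamma\delta}$ of $y_{l+1}\in K$. Consequently,
$$\operatorname{dist}(s_i,K)^2\le8/\Gamma,\qquad\|A^\top s_i\|^2\le128p/\Gamma.\tag{12}$$
The vector $s_i-s_i'$ occupies at most $M/16$ blocks. If $\|s_i'\|<1/10$, then $\|A^\top s_i\|\ge(0.8\cdot0.99-0.4)\sqrt p$, which contradicts (12). Thus the third condition in (11) also holds on $\mathcal E$.

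It remains to count the groups. Since
$$\beta\le\mathbb E\langle\theta,a\rangle^2\le\mathbb E\|y_L\|^2+\mathbb E\|\operatorname{Cov}(\theta|A,O,\Pi)\|_F,$$
we have $\mathbb P(\|y_L\|^2\ge\beta/2)\ge\beta/3$. On the intersection of this event with $\mathcal E$,
$$\|x_{L-1}-x_0\|\ge\sqrt{\beta/2}-2\sqrt{\Gamma\delta}.$$
By (5), it follows that $\sum_{l<L}\|\Delta_l\|^2\ge\beta/3$, and also that $\|\Delta_l\|^2\le2\Gamma\delta$ for every $l$. Each group uses at most $2\Gamma^2\delta$ of this sum, so at least $q$ groups close.

Hence $\mathbb P(\mathcal F)\ge\beta/3-53/\Gamma\ge\beta/4$. Since $\langle S,S'\rangle=\|S'\|_F^2$, the first bound in (10) follows. Finally, (12) and (F1) give
$$\mathbb E\|A^\top S\|_F^2\le128pq/\Gamma+q\,\mathbb E[\|A\|^2\mathbf 1_{\mathcal E^c}]\le1000pq/\Gamma.\qquad∎$$

### E. The Cost of the Null Vectors

Let $Y=\sqrt tA''+\xi$, with a fresh standard Gaussian matrix $\xi$. Compare three estimates of $A''$, defined blockwise by
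$$\hat A_n=\mathbb E[A_n''|Y,U],\qquad\tilde A_n=\mathbb E[A_n''|Y_n,U],\qquad\bar A_n=\mathbb E[A_n''|Y_n]=\frac{\sqrt t}{1+t}Y_n.$$

**Lemma 5.** For some $t\in[1,2]$,
$$\mathbb E\|\tilde A-\bar A\|_F^2\le4(B+2\delta p),\qquad\mathbb E\|\hat A-\tilde A\|_F^2\le36p\log(1/\delta).$$

*Proof.* All informations below are evaluated at $t=2$. By (F3) and orthogonality of conditional expectations,
$$\frac12\int_0^2\mathbb E\|\tilde A-\bar A\|_F^2\,dt=\sum_n\big[I(A_n'';Y_n)-I(A_n'';Y_n|U)\big]=\sum_nI(Y_n;U).$$
The $Y_n$ are independent, and $A''$ is independent of $A'$. The last sum is therefore at most $I(A'';U)\le B+2\delta p$.

Similarly,
$$\frac12\int_0^2\mathbb E\|\hat A-\tilde A\|_F^2\,dt=\sum_nI(A_n'';Y_n|U)-I(A'';Y|U).$$
The right side is the expected divergence of $\mathbb P_{Y|U}$ from the product of its block marginals. Replacing that product by any other product measure can only increase the divergence.

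Under $\mathbb Q$, the variables $A_1,\dots,A_M,V,O$ are independent. Given $O$, a transcript restricts the players' inputs to a product set. Conditioning further on the blocks of $A'$ preserves independence. Thus $\mathbb Q_{Y|U}$ is a product measure, and the right side is at most $\mathrm{KL}(\mathbb P\|\mathbb Q)\le9p\log(1/\delta)$.

Divide each integrand by the bound on its integral, add the two, and average over $t\in[1,2]$. This gives the required $t$. ∎

Fix this $t$. For a random matrix $X$, define
$$\mathcal T(X)=\mathbb E\langle X,SS'^\top\xi\rangle=\mathbb E\langle X^\top S,\xi^\top S'\rangle.$$
The noise $\xi$ is independent of $(A,U)$. By (10),
$$\mathcal T(\bar A)=\frac{\sqrt t}{1+t}\,p\,\mathbb E\langle S,S'\rangle\ge\frac{\beta pq}{1000}.\tag{13}$$

We bound the same quantity from above in three parts. Since $S$ is $U$-measurable, Jensen's inequality, Cauchy–Schwarz and Lemma 4 give
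$$|\mathcal T(\hat A)|\le\big(\mathbb E\|A''^\top S\|_F^2\big)^{1/2}\sqrt{pq}\le pq\sqrt{1000/\Gamma}.$$
By (9) and Lemma 5,
$$|\mathcal T(\tilde A-\hat A)|\le\sqrt{36p\log(1/\delta)}\,\sqrt{2pq}.$$
For the last part, $\xi_{n'}$ is independent of $(Y_n,U)$ when $n'\ne n$. Only the diagonal blocks of $SS'^\top$ contribute, and so
$$|\mathcal T(\bar A-\tilde A)|=\Big|\sum_n\mathbb E\langle\bar A_n-\tilde A_n,S_nS_n'^\top\xi_n\rangle\Big|\le\sqrt{4(B+2\delta p)}\,\sqrt{17pq/M}.$$

For large $\Gamma$, the first part is at most $\beta pq/4000$. Since $q=\Theta(1/\delta)$, the same holds for the second part when $\delta$ is small. By (13), the third part is at least $\beta pq/2000$. Hence
$$B+2\delta p=\Omega(Mpq)=\Omega(Mp/\delta).$$
For small $\delta$, the term $2\delta p$ can be absorbed. This proves Theorem 2. ∎

## X. Proof of Theorem 3

### A. Upper Bound

If $N\le R^2$, run Algorithm 1 for $T=\lceil21\sqrt NR\rceil$ rounds. The expected error is at most $\varepsilon/3$, so Markov's inequality gives success probability at least $2/3$. Since $N\log(2T)=\mathcal O(d)$, the cost is $\mathcal O(d\sqrt NR)$.

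If $N>R^2$, use averaged projected stochastic subgradient descent with one uniformly sampled device per step. The device rounds its subgradient without bias to multiples of $G/\sqrt d$. This takes at most $4d$ bits and gives second moment at most $2G^2$. The standard bound $\sqrt2GD/\sqrt T$ on the expected error shows that $\lceil18R^2\rceil$ steps suffice.

### B. Convex Losses from the Planted Problem

For $s>0$, define the Huber function
$$H_s(z)=\min_{a+b=z}\big(\|a\|^2+s\|b\|\big).$$
It is convex, $s$-Lipschitz and $2$-smooth, and $0\le H_s(z)\le\|z\|^2$. Let $\Lambda=10^5$ and $\Phi=700\delta p$. For $w=(u,v)\in\mathbb R^{2p}\times\mathbb R^{4p}$, put $r=h-Au/\sqrt p-v$ and
$$\psi_n(w)=H_{\Lambda\sqrt{\delta p/M}}(r^{(n)}),\qquad\psi_0(w)=H_{\sqrt{\delta p}}(\Lambda P_Vv),\qquad\Psi=\sum_{n=0}^M\psi_n.$$
Player $n$ can form $\psi_n$ without communication. We keep the hypotheses of Theorem 2, decreasing $c$ if necessary.

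**Lemma 6.** With probability at least $0.9$, we have $\|A\|\le4\sqrt p$ and both of the following hold.

1. Some $w^\circ$ satisfies $\Psi(w^\circ)+\delta^2\|w^\circ\|^2\le\Phi$.
2. For every $w$ with $\Psi(w)\le2\Phi$ and $\delta^2\|w\|^2\le2\Phi$, one can compute from $(A,h,w)$ a unit vector whose squared inner product with $\theta$ is at least $1/5600$.

*Proof.* Let $\mathcal A$ be the event that the singular values of $A$ lie in $[\sqrt p/2,4\sqrt p]$ and that $\|\theta^{(n)}\|\le2/\sqrt M$ for all $n$. Its complement has negligible probability, by (F1) and concentration on the sphere.

*Part 1.* Restrict $v$ to $V^\perp$, so that $\psi_0=0$. The ridge regression formula gives
$$\min_{u,\ v\in V^\perp}\big(\|r\|^2+\delta^2\|w\|^2\big)=h^\top\Sigma^{-1}h,\qquad\Sigma=I+\frac{AA^\top/p+P_{V^\perp}}{\delta^2}.$$
On $\mathcal A$, we have $\Sigma\succeq I+(P_{K^\perp}+P_{V^\perp})/(4\delta^2)$.

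Let $\Xi=[\Xi_1,\Xi_2]$ be a $4p\times4p$ standard Gaussian matrix, split into halves. Given $(\theta,\theta_0)$, the pair $(K^\perp,V^\perp)$ has the law of the ranges of $(I-\theta\theta^\top)\Xi_1$ and $(I-\theta_0\theta_0^\top)\Xi_2$. Let $\tilde\Xi$ be the concatenation of these two matrices. Except with probability at most $1/(4p)$, both have norm at most $4\sqrt p$. In that case, the sum of the projections onto their ranges dominates $\tilde\Xi\tilde\Xi^\top/(16p)$.

The matrix $\tilde\Xi-\Xi$ has rank at most two. With $z=64p\delta^2$ and $\mathsf R=(\Xi\Xi^\top+zI)^{-1}$, interlacing of singular values gives
$$\mathbb E[\operatorname{tr}\Sigma^{-1}\mathbf 1_{\mathcal A}]\le3+z\,\mathbb E\operatorname{tr}\mathsf R.$$
Gaussian integration by parts and the identity $\operatorname{tr}(\Xi^\top\mathsf R\Xi)=4p-z\operatorname{tr}\mathsf R$ give
$$4p\ge\mathbb E\operatorname{tr}(\Xi^\top\mathsf R\Xi)=\mathbb E\big[z(\operatorname{tr}\mathsf R)^2-\|\mathsf R\Xi\|_F^2\big]\ge z(\mathbb E\operatorname{tr}\mathsf R)^2-\mathbb E\operatorname{tr}\mathsf R.$$
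Thus $z\,\mathbb E\operatorname{tr}\mathsf R\le1+\sqrt{4pz}=1+16\delta p$. It follows that $\mathbb E[g^\top\Sigma^{-1}g\,\mathbf 1_{\mathcal A}]\le17\delta p$.

By Markov's inequality, on $\mathcal A$ and outside an event of probability at most $0.05$,
$$h^\top\Sigma^{-1}h\le2\delta p+2g^\top\Sigma^{-1}g\le682\delta p\le\Phi.$$
Since $\sum_{n\ge1}\psi_n\le\|r\|^2$, Part 1 follows.

*Part 2.* Outside a further event of negligible probability, $|\langle\theta,g\rangle|\le0.1\sqrt{\delta p}$. The bound $\psi_0(w)\le2\Phi$ implies
$$\|P_Vv\|\le(\sqrt{1400}+1400)\sqrt{\delta p}/\Lambda\le0.02\sqrt{\delta p}.$$
Also, $\|\theta-\theta_0\|\|v\|\le\delta\sqrt{2\Phi}\le0.1\sqrt{\delta p}$. Since $A^\top\theta=0$ and $\theta_0\in V$,
$$\langle\theta,r\rangle\ge\sqrt{\delta p}-|\langle\theta,g\rangle|-\|P_Vv\|-\|\theta-\theta_0\|\|v\|\ge\tfrac34\sqrt{\delta p}.$$

Write $r=a+b$, using the minimizing Huber decomposition in each block. This decomposition depends only on $(A,h,w)$. It satisfies $\|a\|^2\le2\Phi$ and
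$$|\langle\theta,b\rangle|\le\frac2{\sqrt M}\sum_n\|b^{(n)}\|\le\frac2{\sqrt M}\cdot\frac{2\Phi}{\Lambda\sqrt{\delta p/M}}\le\frac{\sqrt{\delta p}}4.$$
Hence $\langle\theta,a\rangle\ge\sqrt{\delta p}/2$, and $a/\|a\|$ has the required property. ∎

### C. Lower Bound

Let $M\le N/2$ and $j=\lfloor N/(2M)\rfloor\ge N/(4M)$. Give each of $\psi_1,\dots,\psi_M$ to $j$ devices, give $\psi_0/M$ to $jM$ devices, and give the zero function to the rest. A device with $\|A_n\|>4\sqrt p$ uses the zero function instead. The players of Definition 2 can simulate these devices at no extra cost.

All losses are convex and $G$-Lipschitz with $G=5\Lambda\sqrt{\delta p/M}$. On the event of Lemma 6, $F=(j/N)\Psi$. Take $D=\sqrt\Phi/\delta$ and $\varepsilon=\Phi/(4M)$, so that
$$\frac{GD}\varepsilon=\frac{20\Lambda}{\sqrt{700}}\cdot\frac{\sqrt M}\delta.\tag{14}$$

On that event, $w^\circ$ is feasible, and every $\varepsilon$-optimal output meets the hypotheses of Part 2. A protocol with error $\varepsilon$ therefore gives an estimator with
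$$\mathbb E\langle\theta,a\rangle^2\ge0.9\cdot\tfrac23\cdot\tfrac1{5600}>10^{-4}.$$
Fix its random string so that this inequality still holds. Theorem 2 shows that its cost exceeds $cMp/\delta$.

Given $(N,d,R)$, choose $M=\min\{\lfloor N/2\rfloor,\lfloor c_1R^2\rfloor\}$ for a small absolute constant $c_1$. Choose $\delta$ so that (14) equals $R$. Then $\delta\le c$ and $M/\delta\le R^2$. Let $p$ be the largest multiple of $M$ with $6p\le d$, and let the losses ignore any remaining coordinates. For large $c_0$, we have $M\ge1$, $p\ge d/12$ and $p\ge(M/\delta)^{1/c}$. The cost is therefore
$$\Omega(Mp/\delta)=\Omega(d\sqrt MR)=\Omega\big(d\min\{\sqrt NR,R^2\}\big).\qquad∎$$

## XI. Proof of Theorem 4

*The term $d\sqrt{N\kappa}$.* Use the losses of Section X-C, and add $(j/N)\delta^2\|w\|^2$ to every one of them. They become $\mu$-strongly convex with $\mu=2j\delta^2/N\ge\delta^2/(2M)$, and they are $3\Lambda^2$-smooth. Choose
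$$M=\min\{\lfloor N/2\rfloor,\lfloor c_1\kappa\rfloor\},\qquad\delta^2=6\Lambda^2M/\kappa,$$
and choose $p$ as before. Every loss is then $\kappa\mu$-smooth, and the hypotheses of Theorem 2 hold for small $c_1$ and large $c_0$.

On the event of Lemma 6, $F=(j/N)(\Psi+\delta^2\|w\|^2)$. Its minimizer has norm at most $D=\sqrt\Phi/\delta$. Any output with error at most $\mu D^2/2=(j/N)\Phi$ satisfies
$$\Psi(\hat w)+\delta^2\|\hat w\|^2\le2\Phi.$$
As in Section X-C, Lemma 6 and Theorem 2 give cost $\Omega(Mp/\delta)=\Omega(d\sqrt{\min\{N,\kappa\}\kappa})$. Rescaling gives any prescribed $\mu$ and $D$.

*The term $dN$.* This is a mean estimation argument (compare [6]). Let $f_n(w)=\frac\mu2\|w-\sqrt Nb_n\|^2$, with independent standard Gaussian vectors $b_n$, and let $D^2=2d$. Then $w^*=N^{-1/2}\sum_nb_n$, and $\|w^*\|^2/d$ concentrates at one.

A successful output satisfies $\|\hat w-w^*\|^2\le d/5$. For large $d$, after fixing the random string suitably,
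$$\mathbb E\Big\langle w^*,\frac{\hat w}{\|\hat w\|}\Big\rangle\ge\Big(\frac23\sqrt{\frac45}-\frac13-o(1)\Big)\sqrt d\ge\frac{\sqrt d}4,$$
where $0/0=0$. The $b_n$ are independent given $\Pi$, so their conditional variances add. A law with mean $x$ has divergence at least $\|x\|^2/2$ from the standard Gaussian. For a protocol of cost $B$, these two facts give
$$\frac d{16}\le\mathbb E\|\mathbb E[w^*|\Pi]\|^2=\frac1N\sum_n\mathbb E\|\mathbb E[b_n|\Pi]\|^2\le\frac2N\sum_nI(b_n;\Pi)\le\frac{2B}N.$$
Thus $B\ge Nd/32$.

The first bound proves the theorem when $N\le\kappa$, and the second proves it when $N>\kappa$. ∎
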